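\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{\mathbf R}
\def\T{\mathbf T}
\def\M{\mathcal M}
\def\X{\mathcal X}
\def\V{\mathcal V}
\def\G{\mathcal G}
\def\eps{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator{\ad}{ad}

\begin{document}

\title[Sharpness of the $L^1$ obstruction]{Sharpness of the $L^1$ assumption in the Ball--Marsden--Slemrod obstruction for the cubic wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chambrion and Thomann proved that the cubic wave equation with an $L^1$ bilinear damping control reaches only a meager part of the energy space. We show that $L^1$ is the exact threshold among rearrangement invariant classes of controls. On a compact connected 3-manifold, fix a $\sigma$-compact set of initial states. For a generic continuous damping profile, each nonzero state of this set can be steered exactly to every state of the energy space, in any time above the bound given by the finite speed of propagation. The control is scalar, it is smooth before the final time, its primitive is almost Lipschitz, and its decreasing rearrangement lies below any prescribed non-integrable decreasing function. We also prove that, for every bounded profile, the attainable set remains meager for controls bounded by $c/(T-t)$ with $c$ small.
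\end{abstract}

\maketitle

\tableofcontents

\section{Introduction and main results}

\subsection{Introduction}
A bilinear control acts on an evolution equation through one of its coefficients. When the control operator is bounded, such a control reaches few states. For linear equations and $L^r$ controls with $r>1$, Ball, Marsden and Slemrod \cite{BMS} showed that countably many compact sets cover the attainable set. Boussa\"id, Caponigro and Chambrion \cite{BCC1,BCC2} settled the case $r=1$. \medskip

Chambrion and Thomann \cite{CT} obtained the $L^1$ obstruction for nonlinear equations, and Dirr \cite{Dirr} later allowed nonlinear control vector fields. The main example in \cite{CT} is
\begin{equation}\label{kg}
\left\{
\begin{aligned}
&\partial_t^2\psi-\Delta\psi+m\psi=u(t)B(x)\partial_t\psi-\psi^3,\quad x\in\M,\\
&(\psi,\partial_t\psi)(0)=z_0\in H^1(\M)\times L^2(\M),
\end{aligned}
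\right.
\end{equation}
with $m\geq0$ and a profile $B\in L^\infty(\M)$. In this paper, $\M$ is a smooth, compact, connected Riemannian manifold of dimension 3 without boundary. By \cite[Theorem 3.1]{CT}, equation \eqref{kg} has a global flow for $u\in L^1$, and the states reached from $z_0$ lie in a countable union of compact subsets of the energy space. \medskip

The positive results that we know of avoid this obstruction in one of three ways. One can work in a space where the control operator is unbounded, as Beauchard \cite{Beauchard}, Beauchard and Laurent \cite{BL} and Nersesyan \cite{Nersesyan} do for one-dimensional wave and Schr\"odinger equations. One can let the control depend on $x$, see Ouzahra \cite{Ouzahra}. Or one can ask only for approximate controllability, which Pozzoli \cite{Pozzoli} and Beauchard, Perrin and Pozzoli \cite{BPP} establish for linear waves on tori with several control potentials. \medskip

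We keep the equation, the energy space, the bounded operator and the single scalar control of \cite{CT}, and we ask how far the class $L^1$ can be enlarged. In terms of the distribution function of $u$, it cannot be enlarged at all: for suitable continuous profiles, the obstruction gives way at once to global exact controllability. In terms of the pointwise growth of $u$ at the final time, there is some room, and we quantify it.

\subsection{Notations}
Functions are real valued unless stated otherwise. We write $z=(\psi,v)$ for an element of $\X=H^1(\M)\times L^2(\M)$, we call $v$ its velocity, and we set $\|z\|^2=\int_\M(|\nabla\psi|^2+\psi^2+v^2)$. With
\[
Az=(v,\Delta\psi-\psi),\qquad \Pi z=(0,v),\qquad K(z)=\big(0,(1-m)\psi-\psi^3\big),
\]
equation \eqref{kg} reads $z'=Az+uB\Pi z+K(z)$. Its mild solution is denoted by $\Phi^u_B(t)z_0$, and $\Phi^0$ is the flow for $u=0$, which we call the free flow.

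For $z=(\psi,v)$, we define
\[
\mathcal S(z)=\supp v\,\cup\,\supp(\Delta\psi-m\psi-\psi^3),\qquad T_*(z)=\max_{x\in\M}d\big(x,\mathcal S(z)\big).
\]
Pairing the second distribution with $\psi$ shows that $\mathcal S(z)$ is empty only for $z=0$, and we set $T_*(0)=+\infty$. For $z\neq0$ we have $T_*(z)\leq\operatorname{diam}\M$, and $T_*(z)=0$ if $v\neq0$ almost everywhere.

We fix a continuous increasing function $\omega$ on $[0,+\infty)$ such that $\omega(0)=0$ and $\omega(r)/r\to+\infty$ as $r\to0$. This divergence may be arbitrarily slow. We set
\[
[u]_\omega=\sup_{s<t}\frac1{\omega(t-s)}\Big|\int_s^tu\Big|.
\]
This seminorm is unchanged when $u$ is translated or extended by zero.

\subsection{Main results}

\begin{definition}
A control $u\in L^1_{loc}([0,T))$ \emph{steers} $z_0$ to $z_f$ in time $T$ if $\Phi_B^u(t)z_0\to z_f$ in the norm of $\X$ as $t\to T$.
\end{definition}

In this case \eqref{kg} has exactly one solution in $\mathcal C^0([0,T];\X)$. The Duhamel formula holds on all of $[0,T]$, with a norm convergent improper integral at $t=T$.

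\begin{thm}\label{THM_main}
Let $\Sigma$ be a countable union of compact subsets of $\X$. There exists a dense $G_\delta$ subset $\G$ of $\mathcal C^0(\M)$, depending on $\Sigma$ and $\omega$, with the following property. Let $B\in\G$, $z_0\in\Sigma\setminus\{0\}$, $T>T_*(z_0)$ and $\eps>0$. Let $g:(0,T)\to[0,+\infty)$ be non-increasing with $\int_0^Tg=+\infty$. Then for every $z_f\in\X$ there exists $u\in\mathcal C^\infty([0,T))$ which steers $z_0$ to $z_f$ in time $T$, such that $[u]_\omega\leq\eps$ and
\begin{equation}\label{distrib}
\meas\{|u|>s\}\leq\meas\{g>s\}\quad\text{for all }s>0.
\end{equation}
\end{thm}

One may take $\Sigma=\bigcup_{s>0}H^{1+s}(\M)\times H^s(\M)$ and add to it any countable subset of $\X$. The target is arbitrary. The bound on the time is optimal, since for $T<T_*(z_0)$ the attainable set is not even dense (Remark \ref{REM_time}). \medskip

If $g$ is integrable, then \eqref{distrib} implies $u\in L^1$. Therefore \emph{the obstruction of \cite{CT} holds for the controls satisfying \eqref{distrib}, for all $B$ and $z_0$, if and only if $g\in L^1$}. In particular it fails for weak $L^1$ controls, and for $L^p$ controls with $p<1$. The bound on $[u]_\omega$ shows in addition that it fails for derivatives of log-Lipschitz functions, although it holds for derivatives of Lipschitz functions. \medskip

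It is natural to ask whether \eqref{distrib} can be replaced by the pointwise bound $|u(t)|\leq g(T-t)$. Our second result shows that it cannot.

\begin{thm}\label{THM_lower}
Let $B\in L^\infty(\M)$ and $z_0\in\X$. The states to which $z_0$ can be steered, in some time $T>0$, by a control $u\in L^\infty_{loc}([0,T))$ such that
\[
\|B\|_{L^\infty}\,\limsup_{t\to T}\,(T-t)|u(t)|<\frac12
\]
form a meager subset of $\X$.
\end{thm}

The proof of Theorem \ref{THM_main} uses a resonance between the oscillations of $B$ in space and those of $u$ in time. A ripple of $B$, however small, lets the control multiply the velocity on a small ball by any real number. This is done along an almost straight path in $\X$, which is why infinitely many such operations can be concatenated into a continuous trajectory. \medskip

Several tools come from earlier work. Resonant oscillations accumulating at one time go back to Colombini, De Giorgi and Spagnolo \cite{CDGS}, who used them to disprove well-posedness, and Ghisi and Gobbino \cite{GG} recast such examples as Baire arguments. Resonant averaging is standard in quantum control, see \cite{Chambrion}. The plan of acting on the velocity first, and a minimal time analogous to $T_*$, appear in \cite{BPP}. For iterations on shrinking time intervals we refer to \cite{Marbach}. Theorem \ref{THM_lower} is proved by comparing metric entropies, as in Shirikyan \cite{Shirikyan}, and our entropy bound adapts Maurey's sampling argument \cite{Pisier}.

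\begin{rem}
The profiles in $\G$ come from a Baire argument, and we claim no regularity for them beyond continuity. We do not know whether the conclusion of Theorem \ref{THM_main} can hold for a smooth profile, or for one profile and all nonzero initial states. For a generic profile it does hold for a generic initial state (Remark \ref{REM_KU}).
\end{rem}

\section{Stability of the flow}

The operator $A$ is skew-adjoint and $A^{-1}$ is compact. Since $H^1(\M)\subset L^6(\M)$, the map $K$ is a continuous polynomial on $\X$. We denote by $k_R$ its Lipschitz constant on the ball of radius $R$. The energy $E=\frac12\|z\|^2+\frac14\int\psi^4$ of a solution satisfies $E'\leq(2\|B\|_{L^\infty}|u|+|1-m|)E$. Hence solutions are bounded on $[0,T]$ in terms of $\|z_0\|$, $T$ and $\|B\|_{L^\infty}\|u\|_{L^1}$.

Given $z_0$, $u$ and $B$, the \emph{defect} of a continuous path $\gamma:[0,T]\to\X$ is
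\[
\rho=\sup_{0\leq t\leq T}\Big\|\gamma(t)-e^{tA}z_0-\int_0^te^{(t-s)A}\big(uB\Pi\gamma+K(\gamma)\big)(s)\,ds\Big\|.
\]
If $\gamma$ and the solution are both bounded by $R$, the Gronwall lemma gives
\begin{equation}\label{stab}
\sup_{0\leq t\leq T}\|\gamma(t)-\Phi^u_B(t)z_0\|\leq\rho\,\exp\big(\|B\|_{L^\infty}\|u\|_{L^1}+k_RT\big).
\end{equation}
In particular the flow is Lipschitz on bounded sets, with a constant which depends on $u$ and $B$ only through a bound for $\|B\|_{L^\infty}\|u\|_{L^1}$.

In the sequel, $\rightharpoonup$ denotes weak-$*$ convergence in $L^\infty$.

\begin{proposition}\label{PRO_cont}
Let $T>0$.
\begin{enumerate}[$(i)$]
\item If $z_n\to z$, $u_n\to u$ in $L^1(0,T)$ and $B_n\rightharpoonup B$, then $\Phi^{u_n}_{B_n}(t)z_n\to\Phi^u_B(t)z$ uniformly on $[0,T]$.
\item If $u_n\rightharpoonup u$ on $(0,T)$, then $\Phi^{u_n}_B(t)z\to\Phi^u_B(t)z$ uniformly on $[0,T]$, and $[u_n-u]_\omega\to0$.
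\end{enumerate}
\end{proposition}

\begin{proof}
We apply \eqref{stab} to $\gamma(t)=\Phi_B^u(t)z$. For $(i)$, it is enough to show that $\int_0^te^{-sA}(B_n-B)u\Pi\gamma\,ds\to0$ uniformly. By density in $L^1$, we may replace $u\Pi\gamma$ by a step function. On each step the integral has the form $(e^{-aA}-e^{-bA})A^{-1}(0,(B_n-B)w)$ with $w\in L^2$, and this tends to zero because $A^{-1}$ is compact.

For $(ii)$, the primitives of $u_n-u$ tend to zero uniformly. So does $\int_0^t(u_n-u)e^{-sA}B\Pi\gamma\,ds$, again by approximation with step functions. Finally, for every $r>0$,
\[
[u_n-u]_\omega\leq\|u_n-u\|_{L^\infty}\sup_{0<r'\leq r}\frac{r'}{\omega(r')}+\frac2{\omega(r)}\sup_t\Big|\int_0^t(u_n-u)\Big|,
\]
and we let $n\to\infty$, then $r\to0$.
\end{proof}

\section{Control of the velocity with a generic profile}

\begin{definition}
Let $\mathcal C\subset\X$, $f\in\mathcal C^0(\M)$ and $\eps>0$. A profile $B$ has the property $P(\mathcal C,f,\eps)$ if there exist $\tau\in(0,\eps)$ and $h\in\mathcal C_c^\infty((0,\tau))$ such that $[h]_\omega<\eps$ and
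\[
\sup_{z\in\mathcal C}\ \sup_{0\leq t\leq\tau}\Big\|\Phi^h_B(t)z-z-\frac t\tau f\Pi z\Big\|<\eps.
\]
\end{definition}

The goal of this section is to prove that a generic profile has this property at all the states that it reaches from $\Sigma$ with smooth controls.

\subsection{A one-dimensional model}
We endow $\T=\R/2\pi\mathbf Z$ with the normalized measure. For real numbers $c$ and $\beta$, we consider the bounded self-adjoint operator on $L^2(\T)$ given by
\[
Qp(y)=(c+2\beta\cos y)\,\frac{p(y)+p(-y)}2.
\]

\begin{lem}\label{LEM_cell}
Let $c\neq0$, $\beta\neq0$, $\kappa\in\R$ and $\eta>0$. There exists a function
\[
G(\sigma,s)=\sum_{n\in\{\pm1,\pm2\}}b_n(\sigma)e^{ins},\qquad b_n=\overline{b_{-n}}\in\mathcal C_c^\infty((0,1);\mathbf C),
\]
with the following property. Let $r(\sigma,s)$ be a real valued finite sum of terms $a(\sigma)e^{i\alpha s}$, with $a$ smooth on $[0,1]$ and $\alpha\in\R\setminus\mathbf Z$. Then the solution of
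\[
\partial_\sigma p=\mu\,\partial_yp+(G+r)(\sigma,\mu\sigma)\,Qp,\qquad p(0)=1,
\]
satisfies
\[
\limsup_{\mu\to+\infty}\ \sup_{0\leq\sigma\leq1}\|p(\sigma)-1-\sigma\kappa\|_{L^2(\T)}<\eta.
\]
\end{lem}

\begin{proof}
{\it The resonant operators:} Let $e_k=e^{iky}$. Let $M_{j,k}$ be the operator which maps $e_k$ to $e_j$ and the other basis vectors to $0$. Define $E_ne_k=\langle Qe_k,e_{k+n}\rangle e_{k+n}$, so that $E_{-n}=E_n^*$. From
\[
Qe_k=\frac c2(e_k+e_{-k})+\frac\beta2(e_{k+1}+e_{k-1}+e_{1-k}+e_{-1-k})
\]
we get
\[
E_1=\frac\beta2\Big(M_{1,0}+M_{0,-1}+\sum_{k\in\mathbf Z}M_{k+1,k}\Big),\qquad E_2=\frac c2M_{1,-1}.
\]
Let $V$ be the real vector space of the operators $\sum_{n\in\{\pm1,\pm2\}}b_nE_n$ with $b_{-n}=\overline{b_n}\in\mathbf C$. They are bounded and preserve real functions. Let $\mathfrak g$ be the real Lie algebra generated by $V$. \medskip

{\it Computation of brackets:} The complex Lie algebra $\mathfrak g+i\mathfrak g$ is generated by $E_{\pm1}$ and $E_{\pm2}$, and it is stable under adjoints. It contains $M_{1,-1}$ and $M_{-1,1}$, hence their bracket $H=M_{1,1}-M_{-1,-1}$. The map $\ad_H$ multiplies $M_{k+1,k}$ by $1$ for $k\in\{-1,0\}$, by $-1$ for $k\in\{-2,1\}$, and by $0$ otherwise. Therefore
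\[
(\ad_H^2+\ad_H)E_1=2\beta(M_{1,0}+M_{0,-1}).
\]
Moreover
\[
\big[(M_{1,0}+M_{0,-1})^*,M_{1,-1}\big]=M_{0,-1}-M_{1,0}.
\]
Thus $\mathfrak g+i\mathfrak g$ contains $M_{j,k}$ for all $j\neq k$ in $\{-1,0,1\}$, and these generate $\mathfrak{sl}_3(\mathbf C)$. Taking real parts, $\mathfrak g$ contains every real traceless operator on $\mathcal F=\operatorname{span}(1,\cos y,\sin y)$, extended by $0$ on $\mathcal F^\perp$.

Set $w=\kappa+\frac\eta2\cos y$, and choose a linear form $\ell$ on $\mathcal F$ with $\ell(1)=1$ and $\ell(w)=0$. The operator $Z=\ell(\cdot)\,w$ is traceless, so $Z\in\mathfrak g$. Since $Z^2=0$, we have $e^{\sigma Z}1=1+\sigma w$.

We now apply the Lie product formula and the commutator formula, by induction on the length of the brackets. Each factor in these formulas tends to the identity, so they approximate the whole path $(e^{\sigma Z})_{0\leq\sigma\leq1}$ in operator norm. This path is therefore a uniform limit of propagators of equations $q'=Y(\sigma)q$, where $Y$ is a step function with values in $V$. Approximating $Y$ in $L^1$, we find functions $b_n$ as in the statement such that the solution of
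\[
\bar q\,'=\sum_nb_n(\sigma)E_n\bar q,\qquad\bar q(0)=1,
\]
satisfies $\sup_\sigma\|\bar q(\sigma)-1-\sigma\kappa\|_{L^2}<\eta$. \medskip

{\it Averaging:} The function $q=e^{-\mu\sigma\partial_y}p$ solves $q'=Y_\mu(\sigma)q$, where the operators $Y_\mu(\sigma)$ are uniformly bounded and
\[
Y_\mu(\sigma)e_k=(G+r)(\sigma,\mu\sigma)\sum_{n\in\mathbf Z}e^{-in\mu\sigma}E_ne_k.
\]
For each $k$ the sum is finite. Hence $\int_0^\sigma(Y_\mu-\sum_n b_nE_n)e_k\to0$ uniformly in $\sigma$. The same holds with $\bar q$ in place of $e_k$, because $\bar q$ is a uniform limit of step functions whose values are trigonometric polynomials. By the Gronwall lemma, $q\to\bar q$ uniformly. The lemma follows, since $e^{\mu\sigma\partial_y}$ is unitary and fixes the constants.
\end{proof}

\subsection{Oscillating profiles}
We say that $B\in\mathcal C^0(\M)$ is a \emph{staircase} if it is locally constant and nonzero on an open set of full measure. Staircases are dense in $\mathcal C^0(\M)$. Indeed, let $b$ be a Morse function, and let $\Theta:\R\to\R$ be a continuous function of Cantor type, uniformly close to the identity and locally constant outside a closed null set. Then $\Theta\circ b$ is locally constant on an open set of full measure. It takes countably many values there, and adding a small constant makes all of them nonzero.

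\begin{proposition}\label{PRO_ripple}
Let $B$ be a staircase, let $\mathcal C\subset\X$ be compact, and let $f\in\mathcal C^0(\M)$, $\eps\in(0,1)$ and $\beta>0$. There exist a neighborhood $\mathcal C'$ of $\mathcal C$ and continuous profiles $B_\lambda$ such that $\|B_\lambda-B\|_{L^\infty}\leq2\beta$, $B_\lambda\rightharpoonup B$ as $\lambda\to+\infty$, and $B_\lambda$ has the property $P(\mathcal C',f,\eps)$ for all large $\lambda$.
\end{proposition}

\begin{proof}
The order of the choices matters. We first bound the $L^1$ norm of the control, then we regularize the states, then we choose $\tau$, and finally $\lambda$. Let $R$ be a bound for the norm on the $1$-neighborhood of $\mathcal C$. \medskip

{\it The control:} By the Vitali covering theorem, there are small open balls $D_1,\dots,D_N$ with disjoint closures, such that $B$ equals a constant $c_i\neq0$ on $D_i$, and which cover $\M$ up to a set of small measure. Let $\kappa_i$ be the value of $f$ at the center of $D_i$, and set $\tilde f=\sum_i\kappa_i\mathbf 1_{D_i}$. Since $\mathcal C$ is compact, we can choose the balls so that
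\[
\|(f-\tilde f)\Pi z\|\leq\eps/4\quad\text{for all }z\in\mathcal C.
\]
Let $\varphi_i$ be the distance to a point close to $\overline{D_i}$ but outside it. Then $\varphi_i$ is smooth near $\overline{D_i}$ and $|\nabla\varphi_i|=1$. Choose $\nu_1,\dots,\nu_N>0$ with $\nu_j/\nu_i$ irrational for $j\neq i$. Let $Q_i$ and $G_i$ be as in Lemma \ref{LEM_cell}, for the parameters $c_i$, $\beta$, $\kappa_i$ and $\eta=\eps/(4R)$. For $\tau\in(0,\eps)$ we set
\[
h_\lambda(t)=\frac1\tau\sum_{i=1}^NG_i\Big(\frac t\tau,\nu_i\lambda t\Big).
\]
Then $\|h_\lambda\|_{L^1}\leq L:=\sum_i\|G_i\|_{L^\infty}$, whatever $\tau$ and $\lambda$. For fixed $\tau$ we have $h_\lambda\rightharpoonup0$, so $[h_\lambda]_\omega\to0$. \medskip

{\it The profile:} Let $\delta\in(0,1)$. Choose a finite set $\mathcal N$ in the $\delta$-neighborhood $\mathcal C'$ of $\mathcal C$, such that each point of $\mathcal C$ is within $\delta$ of $\mathcal N$. We may assume that each $(\psi,v)\in\mathcal N$ is smooth and that $v$ vanishes near $\bigcup_i\partial D_i$. Choose $\chi_i\in\mathcal C_c^\infty(D_i;[0,1])$ equal to $1$ on $D_i\cap\supp v$ for all these $v$, and set
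\[
B_\lambda=B+2\beta\sum_{i=1}^N\chi_i\cos(\nu_i\lambda\varphi_i).
\]
The first two assertions on $B_\lambda$ are clear. By \eqref{stab}, the maps $\Phi^{h_\lambda}_{B_\lambda}(t)$, $t\leq\tau$, are Lipschitz on the ball of radius $R$, with a constant independent of $\delta$, $\tau$ and $\lambda$. We can therefore fix $\delta$ so small that $P(\mathcal C',f,\eps)$ follows, for large $\lambda$, from
\begin{equation}\label{goal}
\limsup_{\lambda\to+\infty}\ \sup_{0\leq t\leq\tau}\Big\|\Phi^{h_\lambda}_{B_\lambda}(t)z-z-\frac t\tau\tilde f\Pi z\Big\|<\frac\eps2\quad\text{for all }z\in\mathcal N.
\end{equation}
We prove \eqref{goal} for $\tau$ small. From now on, $C$ may depend on all the previous choices, but not on $\tau$ or $\lambda$. \medskip

{\it An approximate solution:} Let $p_i$ be the smooth solution of
\[
\partial_tp_i=\nu_i\lambda\,\partial_yp_i+h_\lambda Q_ip_i,\qquad p_i(0)=1.
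\]
Lemma \ref{LEM_cell} applies with $\sigma=t/\tau$ and $\mu=\nu_i\lambda\tau$, the remainder $r$ being the sum of the terms of index $j\neq i$. Thus, for large $\lambda$,
\begin{equation}\label{cell}
\sup_{0\leq t\leq\tau}\|p_i(t)-1-\kappa_it/\tau\|_{L^2(\T)}<\eta.
\end{equation}
Let $p_i^e$ and $p_i^o$ be the even and odd parts of $p_i$ in $y$, and set $\theta_i(t)=\int_0^tp_i^e$. The odd and even parts of the equation give
\begin{equation}\label{theta}
\nu_i\lambda\,\partial_y\theta_i=p_i^o,\qquad
\partial_t^2\theta_i-(\nu_i\lambda)^2\partial_y^2\theta_i=h_\lambda(c_i+2\beta\cos y)\partial_t\theta_i.
\end{equation}
We also have $\|p_i(t)\|_{L^2}\leq C$ and $\|\theta_i(t)\|_{L^2}\leq C\tau$ for $t\leq\tau$.

Fix $z=(\psi,v)\in\mathcal N$. The functions $v_i=\mathbf 1_{D_i}v$ and $v_0=v-\sum_{i\geq1}v_i$ are smooth. We define
\[
\gamma(t)=\Big(\psi+\sum_{i=1}^Nv_i\theta_i,\ v_0+\sum_{i=1}^Nv_ip_i^e\Big),
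\]
where the functions of $y$ with index $i$ are evaluated at $y=\nu_i\lambda\varphi_i(x)$. Note that $\gamma(0)=z$. \medskip

{\it Error estimates:} For $a\in\mathcal C^0_c(D_i)$ and $q\in L^2(\T)$, we have
\begin{equation}\label{equi}
\|a\,q(\nu_i\lambda\varphi_i)\|^2_{L^2(\M)}=\big(\|a\|^2_{L^2(\M)}+o(1)\big)\|q\|^2_{L^2(\T)}
\end{equation}
as $\lambda\to+\infty$, uniformly in $q$. Indeed, the image of $a^2dx$ under $\varphi_i$ has a continuous compactly supported density, and summing over the periods of $q$ produces Riemann sums of this density.

Since $\nabla(v_i\theta_i)=v_ip_i^o\nabla\varphi_i+\theta_i\nabla v_i$, and since even and odd functions are orthogonal, \eqref{cell} and \eqref{equi} yield
\begin{equation}\label{straight}
\limsup_{\lambda\to+\infty}\ \sup_{0\leq t\leq\tau}\Big\|\gamma(t)-z-\frac t\tau\tilde f\Pi z\Big\|\leq R\eta+C\tau=\frac\eps4+C\tau.
\end{equation}
Next, $B_\lambda=c_i+2\beta\cos(\nu_i\lambda\varphi_i)$ on $\supp v_i$ for $i\geq1$, and $B_\lambda=B$ on $\supp v_0$. By \eqref{theta},
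\begin{multline*}
\gamma'-A\gamma-h_\lambda B_\lambda\Pi\gamma=-h_\lambda\,(0,Bv_0)-A(\psi,v_0)\\
-\sum_{i=1}^N\Big(0,\ (2\nabla v_i\cdot\nabla\varphi_i+v_i\Delta\varphi_i)p_i^o+(\Delta v_i-v_i)\theta_i\Big).
\end{multline*}
The Duhamel integral of the first term on the right tends to zero uniformly, because $h_\lambda\rightharpoonup0$. For large $\lambda$, the other terms are bounded by $C$ in $\X$ by \eqref{equi}, and so are $\gamma$ and $K(\gamma)$. The defect of $\gamma$ on $[0,\tau]$ is thus at most $C\tau+o(1)$. By \eqref{stab} and \eqref{straight}, the left side of \eqref{goal} is at most $\eps/4+C\tau$, and we choose $\tau$ small.
\end{proof}

\subsection{A genericity result}
We set
\[
\V(B)=\big\{\Phi_B^u(t)z\;|\;z\in\Sigma,\ t\geq0,\ u\in\mathcal C_c^\infty((0,t))\big\}.
\]
This set contains $\Sigma$, and it is stable under $\Phi^u_B(t)$ for $u\in\mathcal C_c^\infty((0,t))$.

\begin{proposition}\label{PRO_generic}
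There exists a dense $G_\delta$ subset $\G$ of $\mathcal C^0(\M)$ such that each $B\in\G$ has the property $P(\{z\},f,\eps)$ for all $z\in\V(B)$, $f\in\mathcal C^0(\M)$ and $\eps>0$.
\end{proposition}

\begin{proof}
Write $\Sigma$ as an increasing union of compact sets $\Sigma_n$. Let $\mathcal U_n$ be the set of $n$-Lipschitz functions from $[0,n]$ to $[-n,n]$, which is compact in $L^1$. Define
\[
\V_n(B)=\big\{\Phi_B^u(t)z\;|\;z\in\Sigma_n,\ u\in\mathcal U_n,\ 0\leq t\leq n\big\},
\]
so that $\V(B)\subset\bigcup_n\V_n(B)$. By Proposition \ref{PRO_cont} $(i)$, the set $\V_n(B)$ is compact, and if $B_j\rightharpoonup B$ then every neighborhood of $\V_n(B)$ contains $\V_n(B_j)$ for large $j$.

For $k\geq2$, let $\G_{n,f,k}$ be the set of the $B\in\mathcal C^0(\M)$ which have the property $P(\V_n(B),f,1/k)$. It is open, since by the previous observation and Proposition \ref{PRO_cont} $(i)$ the same control works for nearby profiles. To see that it is dense, let $B$ be a staircase and $\beta>0$, and apply Proposition \ref{PRO_ripple} with $\mathcal C=\V_n(B)$. For large $\lambda$ we have $\V_n(B_\lambda)\subset\mathcal C'$, hence $B_\lambda\in\G_{n,f,k}$.

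We take for $\G$ the intersection of the sets $\G_{n,f,k}$, where $f$ runs over a countable dense subset of $\mathcal C^0(\M)$.
\end{proof}

\begin{rem}\label{REM_KU}
When $\Sigma=\{z_0\}$, the condition $B\in\G_{n,f,k}$ is open and dense with respect to the pair $(B,z_0)$, by the same proof. The next section uses only the property stated in Proposition \ref{PRO_generic}. By the Kuratowski--Ulam theorem, for each $B$ in a residual set, the conclusion of Theorem \ref{THM_main} therefore holds for a residual set of $z_0\in\X$.
\end{rem}

\section{Exact controllability}

In this section we fix $B\in\G$ and we write $\Phi^u=\Phi^u_B$.

\subsection{Kicked trajectories}

\begin{definition}
Let $0<s_1<\dots<s_N<T$ and $f_1,\dots,f_N\in\mathcal C^0(\M)$. A \emph{kicked trajectory} with these data is a left-continuous path $\gamma:[0,T]\to\X$ which follows the free flow except at the times $s_j$, where $\gamma(s_j^+)=\gamma(s_j)+f_j\Pi\gamma(s_j)$.
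\end{definition}

\begin{lem}\label{LEM_shadow}
Let $\gamma$ be a kicked trajectory with $\gamma(0)\in\V(B)$, whose jumps have norm at most $J$. For every $\eps>0$ there exists $u\in\mathcal C_c^\infty((0,T))$ such that $[u]_\omega<\eps$ and $\sup_t\|\Phi^u(t)\gamma(0)-\gamma(t)\|<J+\eps$.
\end{lem}

\begin{proof}
Let $\eps'>0$ be small. At each time $s_j$, we apply the control given by $P(\{z\},f_j,\eps')$, where $z\in\V(B)$ is the current state. We take $u=0$ elsewhere, so that $[u]_\omega\leq N\eps'$. Now let $\eps'\to0$ and argue by induction on $j$. The state at time $s_j$ tends to $\gamma(s_j)$. While the $j$th control acts, the solution stays within $o(1)$ of the segment $[\gamma(s_j),\gamma(s_j^+)]$. By continuity of the free flow, it then stays within $o(1)$ of $\gamma$ until the next kick, or until $T$ if $j=N$.
\end{proof}

\subsection{A propagation result}
A kick has no effect where the velocity vanishes. The next lemma removes this difficulty.

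\begin{lem}\label{LEM_spread}
Let $z\in\X$, $T>T_*(z)$ and $\eta>0$. There exists a kicked trajectory $\gamma$ on $[0,T]$ such that $\gamma(0)=z$, $\sup_t\|\gamma(t)-\Phi^0(t)z\|<\eta$, and the zero set of the velocity of $\gamma(T)$ has measure less than $\eta$.
\end{lem}

\begin{proof}
In this proof, inclusions between measurable sets hold up to null sets. For $t>0$, let $\Omega_t$ be the essential union of the sets $\{v(t)\neq0\}$, where $v$ is the velocity of a kicked trajectory on $[0,t]$ starting from $z$. It is the union of countably many of these sets. \medskip

{\it Reduction:} Consider two kicked trajectories on $[0,T]$ starting from $z$. After adding zero kicks, they have the same kick times, with multipliers $f_j^0$ and $f_j^1$. Let $v^\sigma$ be the velocity at time $T$ obtained with the multipliers $(1-\sigma)f_j^0+\sigma f_j^1$. Since $K$ is a polynomial, the implicit function theorem shows that the free flow is real analytic on $\X$. Hence $\sigma\mapsto v^\sigma\in L^2$ is real analytic. A series which converges absolutely in $L^2$ does so almost everywhere. So, for suitable representatives, $\sigma\mapsto v^\sigma(x)$ is analytic on $[0,1]$ for almost every $x$. By the Fubini theorem,
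\[
\{v^0\neq0\}\cup\{v^1\neq0\}\subset\{v^\sigma\neq0\}\quad\text{for almost every }\sigma\in[0,1].
\]
Repeating this finitely many times, we find one kicked trajectory whose final velocity is nonzero on $\Omega_T$, outside a set of measure less than $\eta$. Interpolating once more, with $f_j^0=0$ and $\sigma$ small, brings this trajectory close to the free one. It remains to prove that $\Omega_T$ has full measure. \medskip

{\it Propagation along a geodesic:} Let $r_0$ be a quarter of the injectivity radius. We claim that if $x$ is a density point of $\Omega_s$ and $d(x,x')=r\in(0,r_0)$, then $x'$ is a density point of $\Omega_{s+r}$.

Extend the geodesic from $x'$ to $x$ by a length $2r$, and let $\varphi$ be the distance to its endpoint. It is smooth on $\{0<\varphi<4r\}$. Let $\Theta_t$ be the flow of $\nabla\varphi$, and let $D$ be the open ball of center $x$ and radius $r/2$. Then $\Theta_t$ is defined on $D$ for $|t|\leq r$, we have $\Theta_r(x)=x'$, and $\Theta_r(D)\cap\Theta_{-r}(D)=\emptyset$. For $a\in L^2(D)$, let $a(t)$ solve
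\[
\partial_ta+\nabla\varphi\cdot\nabla a+\tfrac12(\Delta\varphi)a=0,\qquad a(0)=a.
\]
Then $\|a(t)\|_{L^2}=\|a\|_{L^2}$ and $\{a(t)\neq0\}=\Theta_t(\{a\neq0\})$. If $a\in\mathcal C_c^\infty(D)$, the function
\[
\xi=\frac1{2\lambda}\big[a(-t)\sin\lambda(\varphi+t)-a(t)\sin\lambda(\varphi-t)\big]
\]
satisfies $(\partial_t^2-\Delta+1)\xi=O(1/\lambda)$, $\xi(0)=0$ and $\partial_t\xi(0)=a\cos\lambda\varphi+O(1/\lambda)$. Consequently, as $\lambda\to+\infty$ and uniformly for $t\in[0,r]$, the first component of $e^{tA}(0,a\cos\lambda\varphi)$ tends to $0$ in $L^6$, and the second one equals
\[
\tfrac12\big[a(-t)\cos\lambda(\varphi+t)+a(t)\cos\lambda(\varphi-t)\big]+o(1)\quad\text{in }L^2.
\]
By density, both facts hold for every $a\in L^2(D)$.

Let $\gamma$ be a kicked trajectory on $[0,s]$ starting from $z$, with velocity $v$. Let $\chi\in\mathcal C^0(\M)$ be positive on $D$ and zero elsewhere, and take $a=\chi v(s)$. We continue $\gamma$ up to time $s+r$ in two ways: freely, and with the kick $f=\chi\cos\lambda\varphi$ at time $s$. By the convergence in $L^6$, the defect of the path
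\[
t\longmapsto\Phi^0(t)\gamma(s)+e^{tA}(0,a\cos\lambda\varphi),
\]
relative to its own initial value and to $u=0$, tends to zero. By \eqref{stab}, the two velocities at time $s+r$ differ by $\frac12a(r)\cos\lambda(\varphi-r)+o(1)$ in $L^2(\Theta_r(D))$. Both vanish outside $\Omega_{s+r}$. Since $\cos^2\lambda(\varphi-r)\rightharpoonup\frac12$ on $\Theta_r(D)$, the function $a(r)$ also vanishes outside $\Omega_{s+r}$. As $\gamma$ is arbitrary, we obtain $\Theta_r(D\cap\Omega_s)\subset\Omega_{s+r}$. Diffeomorphisms preserve density points, and the claim follows. \medskip

{\it Conclusion:} Let $x'\in\M$. Choose $x_0\in\mathcal S(z)$ and $\delta>0$ with $d(x_0,x')+2\delta<T$. The velocity of the free solution cannot vanish on $(0,\delta)\times\{d(\cdot,x_0)<\delta\}$, for the equation would then give $x_0\notin\mathcal S(z)$. Hence there exist $s\in(0,\delta)$ and a density point $x$ of $\Omega_s$ with $d(x,x')<T-s$. Join $x$ to $x'$ by a broken geodesic of length exactly $T-s$, with pieces shorter than $r_0$, going back and forth if necessary. By the claim, $x'$ is a density point of $\Omega_T$. This holds for every $x'$, so $\Omega_T$ has full measure.
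\end{proof}

\subsection{Tracking of forced solutions}
We first observe that $T_*$ is upper semicontinuous on $\X$. Indeed, if $z_n\to z$, then an open ball which meets $\mathcal S(z)$ also meets $\mathcal S(z_n)$ for large $n$, and $\mathcal S(z)$ is covered by finitely many small balls.

\begin{proposition}\label{PRO_track}
Let $z\in\V(B)$ and $T_*(z)<T_0<T$. Let $F\in\mathcal C^0([0,T];L^2(\M))$ vanish on $[0,T_0]$, and let $\Gamma\in\mathcal C^0([0,T];\X)$ be a mild solution of
\[
\Gamma'=A\Gamma+K(\Gamma)+(0,F),\qquad\Gamma(0)=z.
\]
For every $\eps>0$ there exists $u\in\mathcal C_c^\infty((0,T))$ such that $[u]_\omega<\eps$ and $\sup_t\|\Phi^u(t)z-\Gamma(t)\|<\eps$.
\end{proposition}

\begin{proof}
It is enough to show that $\Gamma$ is a uniform limit of kicked trajectories starting from $z$. Indeed their jumps then tend to zero, since $\Gamma$ is continuous, and Lemma \ref{LEM_shadow} applies.

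Take a subdivision $T_0=s_1<\dots<s_{N+1}=T$, and set $s_0=0$. Let $\widetilde\Gamma$ be the left-continuous path which starts from $z$, follows the free flow, and jumps by $(0,w_j)$ at $s_j$ for $1\leq j\leq N$, where $w_j=\int_{s_j}^{s_{j+1}}F$. Each jump increases $E^{1/2}$ by at most $\|w_j\|_{L^2}$, so $\widetilde\Gamma$ is bounded independently of the subdivision. By the Duhamel formula and the Gronwall lemma, $\widetilde\Gamma\to\Gamma$ uniformly as the mesh tends to zero. We fix a fine subdivision. Adding small constants to $w_1,\dots,w_N$ in turn, we may assume that the velocity of each $\widetilde\Gamma(s_j^+)$, $1\leq j\leq N$, is nonzero almost everywhere. Then $T_*(\widetilde\Gamma(s_j^+))=0$.

We show by induction on $j$ that kicked trajectories approximate $\widetilde\Gamma$ arbitrarily well up to time $s_j^+$. Take a sufficiently good approximation up to time $s_{j-1}^+$. Its last state $z'$ satisfies $T_*(z')<s_j-s_{j-1}$. This holds by assumption if $j=1$, and by semicontinuity otherwise. Lemma \ref{LEM_spread} continues the trajectory up to time $s_j$, close to $\widetilde\Gamma$, with a final velocity $v$ whose zero set has arbitrarily small measure. The set $\{fv\;|\;f\in\mathcal C^0(\M)\}$ is dense in $L^2(\{v\neq0\})$. We can thus choose a kick at $s_j$ such that $fv$ is arbitrarily close to $w_j$, which completes the induction. After $s_N$ we follow the free flow.
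\end{proof}

\subsection{Proof of Theorem \ref{THM_main}}
Set $t_0=0$ and $t_j=T-2^{-j}(T-T_*(z_0))$ for $j\geq1$. Set $\ell_j=t_{j+1}-t_j$, and note that $\ell_0>T_*(z_0)$. Let $\bar\gamma(t)=\Phi^0(t-T)z_f$ be the free solution which ends at the target. We construct controls $u_j\in\mathcal C_c^\infty((t_j,t_{j+1}))$ by induction, so that the state $z_j\in\V(B)$ reached at time $t_j$ satisfies
\begin{equation}\label{induc}
\|z_j-\bar\gamma(t_j)\|<4^{-j}\quad\text{and}\quad T_*(z_j)<\ell_j/2\qquad\text{for }j\geq1.
\end{equation}

{\it The induction step:} Assume that $z_j$ has been constructed, with $j\geq0$. Choose a state $y$ whose velocity is nonzero almost everywhere, and such that $\|y-\bar\gamma(t_{j+1})\|<4^{-j-1}$. Let $\psi_a$ and $\psi_b$ be the free solutions with state $z_j$ at time $t_j$, and with state $y$ at time $t_{j+1}$, respectively. Choose $T_0\in(T_*(z_j),\ell_j)$ and a smooth function $\zeta(t)\in[0,1]$, equal to $0$ on $[t_j,t_j+T_0]$ and to $1$ near $t_{j+1}$. For $j\geq1$ we take $T_0=\ell_j/2$ and $|\zeta'|\leq3/\ell_j$.

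Set $\psi=(1-\zeta)\psi_a+\zeta\psi_b$. The path $\Gamma=(\psi,\partial_t\psi)$ joins $z_j$ to $y$. It satisfies the assumptions of Proposition \ref{PRO_track} on $[t_j,t_{j+1}]$, with
\[
F=\zeta''(\psi_b-\psi_a)+2\zeta'\partial_t(\psi_b-\psi_a)+\psi^3-(1-\zeta)\psi_a^3-\zeta\psi_b^3.
\]
The free flow is Lipschitz on bounded sets. Hence, for $j\geq1$,
\[
\sup_{[t_j,t_{j+1}]}\|\Gamma-\bar\gamma\|\leq C4^{-j}(1+1/\ell_j)\leq C'2^{-j},
\]
with constants independent of $j$. Since $T_*(y)=0$ and $T_*$ is upper semicontinuous, Proposition \ref{PRO_track} gives a control $u_j$ such that \eqref{induc} holds for $j+1$ and such that the controlled solution $z$ satisfies
\begin{equation}\label{step}
[u_j]_\omega<2^{-j-1}\eps,\qquad\sup_{[t_j,t_{j+1}]}\|z-\Gamma\|<2^{-j}.
\end{equation}

{\it The distribution function:} We modify $u_j$ before going to the next step. Since $g$ is not integrable at $0$, there is an open interval $I_j\subset(0,\ell_j)$, bounded away from $0$ and lying to the left of $I_0,\dots,I_{j-1}$, such that $\int_{I_j}g>\ell_j\|u_j\|_{L^\infty}$. Choose $\pi_j\in\mathcal C_c^\infty(I_j)$ with
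\[
\pi_j\geq0,\qquad\int_{I_j}\pi_j=\ell_j,\qquad\|u_j\|_{L^\infty}\pi_j\leq g,
\]
and extend it from $[0,\ell_j]$ to $\R$ with period $\ell_j$. Then $u_j(t)\pi_j(Nt)\rightharpoonup u_j(t)$ as the integer $N$ tends to infinity. By Proposition \ref{PRO_cont} $(ii)$, the strict inequalities \eqref{induc} and \eqref{step} persist if we replace $u_j$ by this function with $N$ large. The map $t\mapsto Nt$ preserves the measure on $\R/\ell_j\mathbf Z$, so the new control satisfies
\[
\meas\{|u_j|>s\}\leq\meas\{t\in I_j\;|\;g(t)>s\}\quad\text{for all }s>0.
\]

{\it End of the proof:} The control $u=\sum_ju_j$ is smooth on $[0,T)$, and $[u]_\omega\leq\eps$. It satisfies \eqref{distrib} because the intervals $I_j$ are disjoint. Finally $\|z(t)-\bar\gamma(t)\|\leq(C'+1)2^{-j}$ on $[t_j,t_{j+1}]$ for $j\geq1$. Thus $z(t)\to z_f$ as $t\to T$. \hfill$\square$

\begin{rem}\label{REM_time}
Let $B\in L^\infty(\M)$ and $u\in L^1_{loc}([0,T))$ be arbitrary, and write $z_0=(\psi_0,v_0)$. The function $\xi=\psi-\psi_0$ has Cauchy data $(0,v_0)$ and solves the linear equation
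\[
\partial_t^2\xi-\Delta\xi+(m+\psi^2+\psi\psi_0+\psi_0^2)\xi-uB\partial_t\xi=\Delta\psi_0-m\psi_0-\psi_0^3.
\]
On compact subintervals of $[0,T)$ the potential is bounded in $L^3$, and the source is a time-independent element of $H^{-1}$. So the Picard iterates converge in $\X$. Each of them is supported in $\{d(\cdot,\mathcal S(z_0))\leq t\}$, by finite speed of propagation. If $T<T_*(z_0)$, the velocities of all the states reached at time $T$ therefore vanish on a fixed nonempty open set.
\end{rem}

\section{A lower bound on the growth of the controls}

We turn to Theorem \ref{THM_lower}. If $B=0$, the attainable set is a single trajectory. Otherwise we rescale $u$ and assume that $\|B\|_{L^\infty}=1$. For $\alpha\in(0,1/2)$ and $R\geq1$, let $\mathcal A_{\alpha,R}$ be the set of the states to which $z_0$ is steered in a time $T\leq R$, with a trajectory bounded by $R$ and a control such that
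\[
|u(t)|\leq R+\frac\alpha{T-t}\quad\text{on }[0,T).
\]

\subsection{An entropy estimate}

\begin{proposition}\label{PRO_entropy}
There exists $C=C(\alpha,R)$ with the following property. Let $\tau\in(0,1/2)$, and consider $N$ elements of $\mathcal A_{\alpha,R}$ whose first components are at mutual distances greater than $(4R+1)\tau$ in $L^2(\M)$. Then
\[
\log N\leq C\tau^{-2-2\alpha}|\log\tau|^3.
\]
\end{proposition}

\begin{proof}
{\it Truncation:} Choose a time $T$ and a control $u$ for each element, and denote by $z_u$ the trajectory. Let $T'$ be the largest multiple of $\tau$ such that $T'\leq\max(T-\tau,0)$. Between $T'$ and $T$, the first component of $z_u$ moves by at most $2R\tau$ in $L^2$. There are at most $R/\tau+1$ values of $T'$. It is therefore enough to bound the cardinality of a finite family $\mathcal U$ of such controls which share the same $T'>0$, and whose states $z_u(T')$ are at mutual distances greater than $\tau$. On $[0,T']$ these controls satisfy
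\[
|u(t)|\leq W(t):=R+\frac\alpha{T'+\tau-t},\qquad\text{and}\qquad L:=\int_0^{T'}W\leq R^2+\alpha\log\frac{R+1}\tau.
\]

{\it Sampling:} Divide $[0,T']$ into $n$ consecutive intervals $I_k$ with $\int_{I_k}W=L/n$. Let $s_k\in I_k$ be independent random times with density $nW/L$, and set
\[
c_k(u)=\frac Ln\,\frac{u(s_k)}{W(s_k)}\in\Big[-\frac Ln,\frac Ln\Big],\qquad b_u(s)=e^{-sA}B\Pi z_u(s).
\]
For fixed $u$, the random vectors $c_k(u)b_u(s_k)-\int_{I_k}ub_u$ are independent, centered and bounded by $2RL/n$ in the Hilbert space $\X$. By the Kolmogorov maximal inequality, all their partial sums are bounded by $3RL/\sqrt n$ with probability at least $1/2$. On this event,
\begin{equation}\label{sample}
\sup_{0\leq t\leq T'}\Big\|\int_0^tub_u-\sum_{s_k<t}c_k(u)b_u(s_k)\Big\|\leq\frac{5RL}{\sqrt n}.
\end{equation}
Averaging over $\mathcal U$, we can fix the times $s_k$ so that \eqref{sample} holds for at least half of the controls in $\mathcal U$. \medskip

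{\it Counting:} Assume that two of these controls, $u$ and $\tilde u$, satisfy $|c_k(u)-c_k(\tilde u)|\leq Ln^{-3/2}$ for all $k$. By the Duhamel formula and \eqref{sample}, the distance $D(t)=\|z_u(t)-z_{\tilde u}(t)\|$ satisfies
\[
D(t)\leq\frac{11RL}{\sqrt n}+\frac Ln\sum_{s_k<t}D(s_k)+k_R\int_0^tD(s)\,ds.
\]
The Gronwall lemma for measures gives $D(T')\leq11RLn^{-1/2}e^{L+k_RR}$. This is at most $\tau$ for some integer $n\leq C\tau^{-2-2\alpha}|\log\tau|^2$, and with this choice we get $u=\tilde u$. The cube $[-L/n,L/n]^n$ is covered by at most $(2\sqrt n+1)^n$ cubes of side $Ln^{-3/2}$. Hence $\mathcal U$ has at most $2(2\sqrt n+1)^n$ elements, which gives the result.
\end{proof}

\subsection{Proof of Theorem \ref{THM_lower}}
The set considered in the theorem is contained in the union of the sets $\mathcal A_{\alpha,R}$, for $\alpha\in(0,1/2)$ rational and $R$ an integer. We show that each of them is nowhere dense.

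Assume that the closure of $\mathcal A_{\alpha,R}$ contains a closed ball of $\X$ of radius $r$. For $\tau$ small, define $\Lambda$ by $r/(2\Lambda)=(4R+2)\tau$. By the Weyl law, the eigenfunctions of $1-\Delta$ with eigenvalue at most $\Lambda^2$ span a space of dimension $d\geq c\tau^{-3}$, with $c>0$ independent of $\tau$. In this space, the $L^2$ ball of radius $r/\Lambda$ is contained in the $H^1$ ball of radius $r$. A comparison of volumes shows that it contains $2^d$ points at mutual $L^2$ distances at least $r/(2\Lambda)$. We translate these points into the given ball of $\X$ and approximate them by elements of $\mathcal A_{\alpha,R}$. Proposition \ref{PRO_entropy} then gives
\[
c\tau^{-3}\log2\leq C\tau^{-2-2\alpha}|\log\tau|^3.
\]
Since $\alpha<1/2$, this fails as $\tau\to0$. \hfill$\square$

\begin{thebibliography}{CDGS79}

\bibitem[BMS82]{BMS} J.~M. Ball, J.~E. Marsden and M. Slemrod. Controllability for distributed bilinear systems. {\it SIAM J. Control Optim.} 20 (1982), 575--597.

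\bibitem[Bea11]{Beauchard} K. Beauchard. Local controllability and non-controllability for a 1D wave equation with bilinear control. {\it J. Differential Equations} 250 (2011), 2064--2098.

\bibitem[BL10]{BL} K. Beauchard and C. Laurent. Local controllability of 1D linear and nonlinear Schr\"odinger equations with bilinear control. {\it J. Math. Pures Appl.} 94 (2010), 520--554.

\bibitem[BPP26]{BPP} K. Beauchard, T. Perrin and E. Pozzoli. Approximate controllability of a bilinear wave equation and minimum time. arXiv:2601.19544.

\bibitem[BCC19]{BCC1} N. Boussa\"id, M. Caponigro and T. Chambrion. On the Ball--Marsden--Slemrod obstruction for bilinear control systems. arXiv:1903.05846.

\bibitem[BCC20]{BCC2} N. Boussa\"id, M. Caponigro and T. Chambrion. Regular propagators of bilinear quantum systems. {\it J. Funct. Anal.} 278 (2020). arXiv:1406.7847.

\bibitem[Cha12]{Chambrion} T. Chambrion. Periodic excitations of bilinear quantum systems. {\it Automatica} 48 (2012), 2040--2046.

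\bibitem[CT19]{CT} T. Chambrion and L. Thomann. A topological obstruction to the controllability of nonlinear wave equations with bilinear control term. {\it SIAM J. Control Optim.} 57 (2019). arXiv:1809.07107.

\bibitem[CDGS79]{CDGS} F. Colombini, E. De Giorgi and S. Spagnolo. Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps. {\it Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 6 (1979), 511--559.

\bibitem[Dir21]{Dirr} G. Dirr. Compactness of fixed point maps and the Ball--Marsden--Slemrod conjecture. arXiv:2111.10460.

\bibitem[GG23]{GG} M. Ghisi and M. Gobbino. Three examples of residual pathologies. {\it Japan. J. Math.} 18 (2023), 67--113.

\bibitem[Mar26]{Marbach} F. Marbach. Time-iteration methods for controllability. arXiv:2602.19272.

\bibitem[Ner26]{Nersesyan} V. Nersesyan. Small-time global exact controllability of nonlinear Schr\"odinger equations on the circle with bilinear controls. arXiv:2611.29575.

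\bibitem[Ouz19]{Ouzahra} M. Ouzahra. Controllability of the semilinear wave equation governed by a multiplicative control. arXiv:1901.04726.

\bibitem[Pis81]{Pisier} G. Pisier. Remarques sur un r\'esultat non publi\'e de B. Maurey. {\it S\'eminaire d'Analyse Fonctionnelle} 1980--1981, expos\'e V, \'Ecole Polytechnique.

\bibitem[Poz23]{Pozzoli} E. Pozzoli. Small-time global approximate controllability of bilinear wave equations. arXiv:2305.11794.

\bibitem[Shi08]{Shirikyan} A. Shirikyan. Euler equations are not exactly controllable by a finite-dimensional external force. {\it Physica D} 237 (2008), 1317--1323.

\end{thebibliography}

\end{document}
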